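# Global convergence of the variance algorithm

Claude

*Autonomous unpublished manuscript*

**Davidon's variance algorithm is shown to converge to the minimum of any function whose Hessian is bounded, uniformly positive definite and locally Lipschitz, from every starting point and every positive definite variance estimate. Convergence need not be superlinear: on each positive definite quadratic in two variables it is only linear for an open set of initial data. An amendment requiring no extra evaluations gives global R-superlinear convergence, with the Lipschitz condition weakened to continuity. With the bounds that Davidon suggested, both versions can converge to a non-stationary point of a strongly convex function whose gradient is merely Lipschitz.**

## 1. Introduction

The variance algorithm (Davidon, 1968) is the symmetric rank-one method with an unusual safeguard. The factor by which the update would multiply the determinant is replaced by its absolute value, and then confined to an interval $[\alpha,\beta]$. Every trial step is a full step, and any decrease in the function is accepted. Davidon proved termination on quadratics when the safeguard never acts, and reported in a footnote that the algorithm can loop. We ask whether a smooth, strongly convex function can trap it, in a loop or in any other way.

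The later theory of the rank-one update does not answer this. Conn, Gould and Toint (1991) assume convergent iterates and uniformly independent steps. Khalfan, Byrd and Schnabel (1993) and Byrd, Khalfan and Schnabel (1996) assume bounded matrices. The results of Ye *et al.* (2021) for non-quadratic functions are local. Wang, Fadili and Ochs (2024) obtain explicit global superlinear rates without a line search, but their regularized methods must be given Lipschitz constants for the gradient and the Hessian.

Among BFGS methods, that of Kumada, Marumo and Takeda (2026) needs no such constants, but uses Hessian products and a fallback line search. The closest work is that of Guo and Lewis (2018), who combine the BFGS update with exactly Davidon's rule for trying and accepting steps. They prove convergence for strictly convex quadratics.

We prove that the variance algorithm, as printed, converges for all the functions described in the abstract. Nothing is assumed about the matrices or steps it generates. The only obstacle to superlinear convergence is a resonance at the value $\gamma=-\frac12$ of its update parameter. This resonance can be stable, but it is easily removed. The amended method is affine invariant, evaluates the function and gradient once per iteration, and converges globally and R-superlinearly without a line search, a trust region, regularization or knowledge of any constant. I know of no earlier quasi-Newton method for which all of this has been proved. Unlike the recent rates just cited, ours are asymptotic.

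The proof follows the tradition of matrix potentials (Powell, 1976; Byrd and Nocedal, 1989). Its starting point is the expression which Davidon minimized to choose his safeguard. On a quadratic with Hessian $A$, this expression turns out to be the factor by which an update multiplies $\prod(a_i+a_i^{-1}-2)$, where the $a_i$ are the eigenvalues of $VA$ and $V$ is the variance estimate.

## 2. The algorithm

The input consists of a point $x^{(0)}\in\mathbb R^N$, a positive definite matrix $V^{(0)}$, and numbers $0<\alpha<1<\beta$. An iteration starts from $x$ and $V$, with function value $\phi$ and gradient $g$.

(1) Evaluate the function and gradient, $\phi^*$ and $g^*$, at $x^*=x-Vg$.

(2) Put $\rho=g^*\cdot Vg^*$. Stop if $\rho=0$.

(3) Put $\gamma=-g\cdot Vg^*/\rho$. Let $\lambda$ be the point of $[\alpha,\beta]$ nearest to $|\gamma/(1+\gamma)|$, with $\lambda=\beta$ if $\gamma=-1$. Put
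$$V^+=V+(\lambda-1)(Vg^*)(Vg^*)^T/\rho .$$

(4) If $\phi^*<\phi$, *accept* the step: $x^+=x^*$. Otherwise *reject* it: $x^+=x$.

Step (3) combines Davidon's four cases. We have set his stopping tolerance to zero, and we assume exact arithmetic. A rejection with $\gamma=-\frac12$ would change nothing, and so would produce a loop.

The amended algorithm differs in one step.

(3′) Call an iteration *idle* if $|2\gamma+1|\le\frac14$. If it is not idle, perform step (3). In a run of consecutive idle iterations, the odd-numbered ones leave $V$ unchanged. The even-numbered ones compute $\rho,\gamma,\lambda,V^+$ as above, but from the vectors
$$\bar g=g^-+g,\qquad \bar g^*=g+g^*$$
in place of $g,g^*$. Here $g^-$ is the gradient at the start of the preceding iteration.

Thus the amendment uses the secant across two steps. Secants built from several steps were used for another purpose by Ford and Moghrabi (1994). Davidon (1969) also returned to his algorithm, but I have not been able to compare (3′) with that paper.

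Our hypotheses are the following.

(A) $\phi$ is twice continuously differentiable on $\mathbb R^N$, and $\mu I\le\phi''\le LI$ with $\mu>0$.

(B) $\phi''$ is Lipschitz on bounded sets.

Hypothesis (A) is assumed until Section 5, and we scale $x$ so that $\mu=1$. A run which stops has found the minimum, so we consider only infinite runs. In these, $g$ and $g^*$ never vanish, and $x$ stays in a compact convex level set. We write
$$s=-Vg,\quad y=g^*-g,\quad \sigma=g\cdot Vg,\quad p=g\cdot Vg^*,\quad d=\phi-\phi^*,$$
$$w=2\gamma+1=1-2p/\rho,\qquad q=\min(1,w^2),\qquad X=s\cdot y/\rho .$$
Let $A$ be the mean of $\phi''$ on the segment from $x$ to $x^*$. Then $y=As$ and $s\cdot y=\sigma-p>0$. Step (3) gives
$$V^+g^*=\lambda Vg^*,\quad \det V^+=\lambda\det V,\quad (V^+)^{-1}=V^{-1}+(\lambda^{-1}-1)g^*g^{*T}/\rho,$$
and $V^+$ lies between $V$ and $\lambda V$.

The symbol $\Delta$ denotes a change. Positive constants $c,C$, including those implied by $O(\cdot)$, depend only on $\phi,x^{(0)},\alpha,\beta$. Primed constants may also depend on $V^{(0)}$ and on auxiliary parameters already chosen.

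## 3. Analysis of the algorithm

STEPS (1) AND (4) give the first estimates.

DEFINITION: An iteration is *flat* if $d\le\sigma/(4L)$. In particular, every rejection is flat.

THEOREM 1. In a flat iteration, $\gamma>0$, $q=1$, $X\le 6L^2$, and $\lambda\le\lambda_0$ for a constant $\lambda_0<1$. Also $\sigma\le L|s|^2$, $|s|^2\le6L\rho$ and $|s|^4\le9\sigma\rho$.

PROOF: From $d\ge\sigma-L|s|^2/2$ we get $\sigma\le2L|s|^2/3$, so $d\le|s|^2/6$. Strong convexity gives $d\ge p+|s|^2/2$. Hence
$$-p\ge|s|^2/3\ge\sigma/(2L).$$
Since $p^2\le\sigma\rho$, we have $0<\gamma\le\sigma/|p|\le2L$. All the assertions follow, with $\lambda_0=\max\{\alpha,\,2L/(2L+1)\}$. *QED.*

Consequently neither $V$ nor $\sigma$ increases during a rejection.

THEOREM 2. In an accepted iteration, $|s|^2\le2\sigma$ and $\sigma\le2|g|^2$. Let $\hat\sigma,\hat s$ belong to any later iteration which starts at its point $x^*$. Then
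$$\hat\sigma\le\beta\sigma+3L\sqrt\sigma\,|\hat s|.$$
If that iteration is accepted too, then $\hat\sigma\le C_1\sigma/\max(1,X)$, for a constant $C_1>1$.

PROOF: The first assertions follow from $0<d\le\sigma-|s|^2/2$ and $\sigma\le|g||s|$. The later variance estimate is at most $\beta V$, so
$$\hat\sigma=-(g+y)\cdot\hat s\le\sqrt{\beta\sigma\hat\sigma}+L\sqrt{2\sigma}\,|\hat s|.$$
This gives the displayed bound. It also gives $\hat\sigma\le C\sigma$ when $|\hat s|^2\le2\hat\sigma$. Finally, $\hat\sigma\le\beta\rho\le2L\beta\sigma/X$. *QED.*

To measure the degeneracy of $V$, put
$$Z=\log\det(V+V^{-1}+2I),\qquad Z_b=Z-b\log\det V\quad(|b|\le\tfrac14).$$
If $v_i$ are the eigenvalues of $V$, then $Z\ge\sum|\log v_i|$. Hence $Z_b\ge\frac34Z\ge0$ and $\sigma\ge|g|^2e^{-Z}$. The next theorem uses a determinant argument familiar from regression (Lai and Wei, 1982).

THEOREM 3. Let $\eta>0$. From a sequence of consecutive flat iterations, select any $n$ which have $\sigma>\eta$. Their changes in $Z_b$ sum to at most $C_\eta-cn$.

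PROOF: Each flat iteration adds a matrix $uu^T$ to $V^{-1}$. For a selected one, Theorem 1 gives $|u|^2\le C(1+|s|^2)/\rho\le C_\eta$. Let $S$ be the sum of the earlier selected matrices. Since $S\le V^{-1}$, the increase in $\log\det(I+V^{-1})$ is at most
$$\log\big(1+u\cdot(I+S)^{-1}u\big)=\log\det(I+S+uu^T)-\log\det(I+S).$$
These increases sum to at most $N\log(1+C_\eta n)$. Now
$$Z_b=2\log\det(I+V^{-1})+(1-b)\log\det V,$$
and the last term falls by at least $\frac34|\log\lambda_0|$ each time. *QED.*

STEP (3) is best described by writing $\lambda=e^{2\ell}$ and
$$D=\cosh\ell+w\sinh\ell=(\lambda(1+\gamma)-\gamma)/\sqrt\lambda .$$
The expression minimized by Davidon is $D^2$.

THEOREM 4. We have $|\ell|\le C\sqrt q$, $D\ge0$, and $D^2\le1-c_0q$ for a constant $c_0>0$.

PROOF: Without the bounds $\alpha,\beta$, step (3) would give $\tanh\ell=-w$ for $|w|\le1$, and $\tanh\ell=-1/w$ otherwise. The bounds move $\ell$ towards zero and keep it bounded. This proves the first assertion, and also
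$$0\le D\le\cosh\ell\,(1-\tanh^2\ell)=1/\cosh\ell .$$
If $\lambda$ equals $\alpha$ or $\beta$, then $1/\cosh\ell\le1-c$. Otherwise $D^2=1-q$. *QED.*

The product mentioned in Section 1 vanishes as soon as one eigenvalue equals 1, so it must be smoothed. For $0<\theta\le1$, choose a complex $z$ with $|z|=1$ and $|z-1|=\theta$. For $a>0$,
$$|a-z|^2=(a-1)^2+\theta^2a\ \ge\ \theta^2(1+a)^2/4. \tag{1}$$
For a *reference matrix* $H$ with $I\le H\le LI$, let $a_i$ be the eigenvalues of $VH$, and put
$$P_\theta(V,H)=\sum\log\big(|a_i-z|^2/a_i\big).$$

By (1), $|P_\theta-Z|$ is bounded for fixed $\theta$. The derivative of each term with respect to $\log a_i$ is at most $2/\theta$ in modulus. A change of norm $\delta$ in the reference matrix moves each $\log a_i$ by at most $\delta$, so it moves $P_\theta$ by at most $2N\delta/\theta$.

Subscripted components will refer to a basis in which $V=I$ and $H=\operatorname{diag}(a_i)$. With $H$ fixed, step (3) multiplies $\det(VH-zI)$ by $1+(\lambda-1)\rho^{-1}\sum g_i^{*2}a_i/(a_i-z)$. Therefore
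$$\Delta P_\theta=2\log|\cosh\ell+w_\theta\sinh\ell|,\qquad w_\theta=\frac1\rho\sum g_i^{*2}\,\frac{a_i+z}{a_i-z},\qquad |w_\theta|\le\frac2\theta. \tag{2}$$

Suppose now that $y=Hs$. Then $g_i^*=(1-a_i)g_i$, $s\cdot y=\sum a_ig_i^2$ and $w\rho=\sum(a_i^2-1)g_i^2$. With $h(a)=(a-1)/(a-z)$, which has modulus at most 1, subtraction gives
$$w_\theta-w=\frac{2(z-1)}\rho\sum a_ig_i^2\,h(a_i),\qquad |w_\theta-w|\le2\theta X. \tag{3}$$

Define $\nu\ge0$ and $G$ by
$$\nu^2\sigma=\sum a_i(a_i-2)^2g_i^2,\qquad G=\min(1,\,q+\nu^2).$$
Small $G$ is the difficult case, a nearly undamped zigzag with $V$ almost constant. If $G<\frac14$, then $p>0$, so $s\cdot y<\sigma$, and Cauchy's inequality gives $\sum a_i|a_i-2|g_i^2\le\nu\sigma$. Since $\rho=\sigma+\sum a_i(a_i-2)g_i^2$, it follows that
$$|\rho/\sigma-1|\le\nu,\qquad p/\sigma=\tfrac12+O(\sqrt G),\qquad X=\tfrac12+O(\sqrt G). \tag{4}$$
Also, by (1),
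$$|h(a)-h(2)|=\frac{\theta|a-2|}{|a-z||2-z|}\le2|a-2|.$$
Writing $e_\theta=(z-1)h(2)$, we obtain from (3)
$$|w_\theta-w-e_\theta|\le C\theta\sqrt G\qquad\text{if }G<\tfrac14. \tag{5}$$

Our potential averages over widely separated amounts of smoothing. For small $\theta$ and a positive integer $J$, put $\theta_j=\theta^{2^j}$ and
$$P=\frac1J\sum_{j=1}^J\big(P_{\theta_j}-\operatorname{Re}e_{\theta_j}\,\log\det V\big).$$
Then $P$ is $C'$-Lipschitz in $H$, and $|P-Z_{b_0}|\le C'$ for some $|b_0|\le\theta$.

THEOREM 5. Apply step (3) to any vectors $g$ and $g^*\ne0$ for which $y=Hs$, keeping $H$ fixed. Then
$$\Delta P\le C+(4/J)\log\max(1,X).$$
If $X\le1/\theta$, then $\Delta P\le-c_0q+C\theta G$.

PROOF: By (2) and (3), a summand with $\theta_jX\le1$ increases by at most $C$. Any other summand increases by at most $C+2\log(1/\theta_j)$. For these others, the numbers $\log(1/\theta_j)$ double successively and are less than $\log X$, so their sum is less than $2\log X$. This proves the first bound.

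For the second, put $u_j=w_{\theta_j}-w$. By (3), $|u_j|\le2\theta$. Hence $|u_j-e_{\theta_j}|\le C\theta\sqrt G$, trivially if $G\ge\frac14$ and by (5) otherwise. From (2),
$$\Delta P_{\theta_j}\le D^2-1+2D\sinh\ell\,\operatorname{Re}u_j+|u_j|^2\sinh^2\ell .$$
Now $D\sinh\ell=\ell+O(q)$ and $\Delta\log\det V=2\ell$. The change in the $j$th summand is therefore at most
$$-c_0q+2\ell\operatorname{Re}(u_j-e_{\theta_j})+C\theta q\ \le\ -c_0q+C\theta G.\qquad\textit{QED.}$$

THEOREM 6. There is a constant $c_1>0$ such that, for all sufficiently small $\theta$ and every $J$, some $\eta_0>0$ has the following property. Suppose a step from $x$ is rejected, and $\|H-\phi''(x)\|\le\eta_0$. Suppose also that $\sigma\le\eta_0$, either in this iteration or in the last accepted one. Then $\Delta P\le-c_1$, with $H$ fixed.

PROOF: By uniform continuity, we can choose $r$ and $\eta_0$ so that, when $|s|\le r$, exchanging $H$ and $A$ alters $P$ by at most $c_0/8$. Theorems 1 and 5 then give
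$$\Delta P\le-c_0+C\theta+c_0/4\le-c_0/2.$$

If $|s|>r$, either hypothesis on $\sigma$ gives $\sigma/|s|^2\le\beta\eta_0/r^2+3L\sqrt{\eta_0}/r$, using Theorem 2. By (1), (2) and Theorem 1,
$$|w_{\theta_j}-1|\le\frac4{\theta_j\rho}\sum\frac{(g_i+y_i)^2}{1+a_i}\le\frac{8(\sigma+y\cdot H^{-1}y)}{\theta_j\rho}\le\frac{C|s|^2}{\theta_j\rho}\le\frac{C\sigma}{\theta_j|s|^2}.$$
Reducing $\eta_0$ makes this as small as we please. If every $w_{\theta_j}$ equalled 1, we should have $\Delta P=(1-b_0)\log\lambda$. Hence $\Delta P\le\frac12\log\lambda_0$ for small $\eta_0$. *QED.*

COROLLARY: Every run of rejections is finite.

Indeed, in an infinite run either $\sigma>\eta_0$ throughout, or eventually $\sigma\le\eta_0$. Theorem 3, or Theorem 6 with $H=\phi''(x)$, would then drive $Z$ or $P$ to $-\infty$. Both are bounded below.

DEFINITION: A *round* is an accepted iteration together with the $k\ge0$ rejections which follow it. Quantities attached to a round are those of its accepted iteration. Changes over a round are measured up to the start of the next.

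A second potential controls the zigzag. Put $E=\sigma+p$ if $p>0$, and $E=\sigma/2$ otherwise, so that $\sigma/2\le E\le2\sigma$. Let
$$\Lambda=\log E-\tfrac23\log\det V.$$
From now on, $G$ is computed with $H=A$.

THEOREM 7. Over any round,
$$\Delta\Lambda\le C(1+k)-\log\max(1,X).$$
If $k=0$ and $\delta=\|A^+-A\|$, then $\Delta\Lambda\le-G/4+C(q+\delta)$. If in addition (B) holds, then $\delta\le C\sqrt{\sigma G}$.

PROOF: The first bound follows from Theorem 2. It implies the second unless $q+\delta$ is smaller than a constant of our choice. We may therefore suppose that $p>0$ and that $\lambda=1+O(\sqrt q)$ is close to 1. We measure all quantities quadratic in the gradients in units of $\sigma$. Thus $p<1$, $E=1+p$, $\rho=2p/(1-w)$ and $\sigma^+=\lambda\rho$.

If $p^+\le0$, then $E^+/E\le\lambda/(2(1-w))$, and so $\Delta\Lambda\le-\frac12$.

If $p^+>0$, put $\zeta=s^+\cdot y^+/\sigma^+$, which lies in $(0,1)$. Then $E^+=\lambda\rho(2-\zeta)$. Put $m=\sum a_i(1-a_i)^2g_i^2$. Since $s^+\cdot As^+=\lambda^2m$, we have $m/\rho=\zeta/\lambda+O(\delta)$. The identity $(2-a)-a(2-a)^2=(2-a)(1-a)^2$ gives
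$$E-\nu^2=2\rho-m=\rho\,\big(2-\zeta/\lambda+O(\delta)\big)>0.$$
Taking logarithms,
$$\Delta\Lambda=\log\Big(1-\frac{\nu^2}E\Big)+\Big(\frac13-\frac{\zeta}{2-\zeta}\Big)\log\lambda+O(q+\delta).$$
The coefficient of $\log\lambda$ vanishes at $\zeta=\frac12$. Moreover $\zeta=\frac12+O(\sqrt G+\delta)$. This follows from (4) and $m=2\rho-E+\nu^2$ when $G<\frac14$, and is trivial otherwise. Hence
$$\Delta\Lambda\le-\nu^2/2+C\sqrt{qG}+C(q+\delta)\le-G/4+C(q+\delta).$$

For the last assertion, $A$ and $A^+$ are the means of $\phi''(x^*-ts)$ and $\phi''(x^*+ts^+)$ over $0\le t\le1$. Thus $\delta\le C|s+s^+|$. Now
$$s+s^+=-\lambda V(g+g^*)+(1-\lambda)s.$$
Taking norms in the metric $A$ gives $|s+s^+|\le C\sqrt\sigma(\nu+\sqrt q)$. Theorem 2 gives $|s+s^+|\le C\sqrt\sigma$ as well. *QED.*

## 4. Convergence

At each accepted iteration, put $W=P(V,A)+\kappa\Lambda$, where $0<\kappa\le\frac18$. With $b=b_0+2\kappa/3$,
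$$|W-Z_b-\kappa\log\sigma|\le C',\qquad\text{and hence}\qquad W\ge\tfrac12Z+\kappa\log|g|^2-C'. \tag{6}$$

THEOREM 8. Assume (A) and (B). There is a constant $c_2>0$ such that, for every sufficiently small $\kappa$, we can choose $J,\theta,\eta$ so that each round with $\sigma\le\eta$ satisfies
$$\Delta W\le-c_2(q+k)+C'd.$$
The last term can be omitted if the round is flat.

PROOF: We choose $\kappa$ small relative to $c_0$ and $c_1$, then $J\ge8/\kappa$, then $\theta$, and finally $\eta\le\eta_0$. Keep $H=A$ throughout the round, and at its end change to the mean Hessian of the next accepted step. By Theorem 2 and uniform continuity, this change alters $P$ by $o(1)$ as $\eta\to0$, and Theorem 6 applies to all the rejections. We now use Theorems 5 and 7.

If $X>1/\theta$, then for small $\theta$,
$$\Delta W\le C+\Big(\frac4J-\kappa\Big)\log X-c_1k+\kappa C(1+k)+o(1)\le-1-\frac{c_1k}2. \tag{7}$$
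If $X\le1/\theta$, then
$$\Delta W\le-c_0q+C\theta-c_1k+\kappa C(1+k)+o(1), \tag{8}$$
which suffices when $k\ge1$. When $k=0$, we use instead
$$\Delta W\le-c_0q+C\theta G-\kappa G/4+\kappa Cq+C'\sqrt{\sigma G}\le-c_0q/2+C''\sigma,$$
where we have taken $C\theta\le\kappa/8$. The constant $C''$ does not depend on $\eta$. In a flat round $q=1$, and we require $C''\eta\le c_0/4$. In any other round $\sigma\le4Ld$. *QED.*

Let $f_n$ be the excess of $\phi(x^{(n)})$ over the minimum, and let
$$Q_n=\sum_{i<n}\min\{1,(2\gamma^{(i)}+1)^2\}.$$
The index $n$ counts all iterations, including rejections. We can now answer the question of Section 1.

**THEOREM 9.** Assume (A) and (B). For all $x^{(0)}$, all positive definite $V^{(0)}$ and all $0<\alpha<1<\beta$, the variance algorithm either stops at the minimum or converges to it. In the second case, for every $M>0$,
$$f_n=O(e^{-MQ_n})\qquad\text{and}\qquad f_n=O(n^{-M}).$$
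In particular, $f_n^{1/n}\to0$ whenever $\liminf Q_n/n>0$.

PROOF: Fix the parameters of Theorem 8, with $\kappa|\log\alpha|\le c_1$. Call a round *large* if $\sigma>\eta$, and *small* otherwise. We first show that over any $n$ consecutive flat rounds,
$$\Delta W\le C'-cn. \tag{9}$$

Let $K$ be a positive integer. Among these rounds, mark the large ones, and also every run of fewer than $K$ small rounds lying between two large ones. The marked rounds form blocks which begin and end with large rounds. If $n_1$ rounds are unmarked, there are at most $1+n_1/K$ blocks. Each unmarked round lowers $W$ by at least $c_2$.

Put $\eta_1=\eta C_1^{-K}$. By Theorem 2, and since rejections do not increase $\sigma$, every iteration in a block has $\sigma>\eta_1$, except possibly some rejections at its very end. During these, $P-\frac23\kappa\log\det V$ does not increase, by Theorem 6 with $H=\phi''(x)$. So they raise $Z_b$ by at most a constant in total. The increase of $\log\sigma$ over the block is bounded too, since $\sigma$ starts above $\eta$ and ends at most at $2|g|^2$.

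By (6), the change in $W$ over a block is therefore at most a constant $C_2'$, independent of $K$, plus the changes in $Z_b$ at its iterations with $\sigma>\eta_1$. Apply Theorem 3 once, to these iterations from all the blocks together. We obtain
$$\Delta W\le-c_2n_1+C_2'(1+n_1/K)+C_{\eta_1}-c(n-n_1).$$
Taking $K\ge2C_2'/c_2$ proves (9).

Suppose now that $f_n\not\to0$. Then $|g|$ is bounded away from zero, so $W\ge Z/2-C'$. By (9), infinitely many rounds are not flat. The accepted decreases $d$ have a finite sum, so $\sigma\le4Ld\to0$ along these rounds.

Consider the flat rounds between two successive late non-flat ones. If all are small, they do not increase $W$. If one is large, Theorem 2 forces their number to be large, and (9) again gives $\Delta W\le0$. Each late non-flat round increases $W$ by at most $C'd$. Hence $W$, and with it $Z$, is bounded along the non-flat rounds. But then $\sigma\ge|g|^2e^{-Z}$ cannot tend to zero along them. This contradiction proves convergence.

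Since $\sigma\le2|g|^2$ at accepted iterations, all late rounds are small. Summing Theorem 8, and using (6) with $f_n\le|g|^2/2$, we find at every accepted iteration
$$\tfrac12Z+\kappa\log f_n+c_2Q_n\le C'. \tag{10}$$
Thus $f_n=O(e^{-c_2Q_n/\kappa})$. This also holds at a rejection, which has the same $f_n$ as the next accepted iteration and a smaller $Q_n$.

By (10), $\sigma\ge c'f_n^{1+2\kappa}$ at accepted iterations. So each non-flat iteration increases $f_n^{-2\kappa}$ by at least a positive constant. If half of the first $n$ iterations are non-flat, then $f_n=O(n^{-1/(2\kappa)})$. Otherwise $Q_n\ge n/2$. As $\kappa$ is arbitrarily small and $c_2$ does not depend on it, both rates follow. *QED.*

By (10), $\rho\le e^Z|g^*|^2=O(f_n^{1-2\kappa})$ at accepted iterations. Davidon's stopping test $\rho<\epsilon$ is therefore met for every $\epsilon>0$.

**THEOREM 10.** Assume (A) only. For all $x^{(0)}$, all positive definite $V^{(0)}$ and all $0<\alpha<1<\beta$, the algorithm with step (3′) either stops at the minimum or satisfies $f_n^{1/n}\to0$.

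PROOF: An idle iteration has $p>0$, so it is accepted and is not flat. Its update, if any, is well defined, since $\bar\rho=\sigma+2p+\rho>0$. We still have $V^+\le\beta V$. Thus Theorems 1–6, the corollary, and the first bound of Theorem 7 remain available. None of them used (B).

Join each odd idle iteration which is immediately followed by an accepted iteration to the round of the latter, and count the union as one non-flat round. We claim that, with parameters chosen in the same order as before, every late small round satisfies
$$\Delta W\le-c_3\times(\text{number of its iterations}), \tag{11}$$
where $c_3>0$ does not depend on $\kappa$. Since $\sigma\to0$ along idle iterations, both parts of a late joined round are small.

If the round begins with a non-idle iteration, then $q\ge\frac1{16}$, and (7) or (8) proves the claim. An odd idle iteration contributes at most $\kappa C+o(1)$ to $\Delta W$. This is absorbed if a rejection or an accepted non-idle iteration follows.

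It remains to treat two idle iterations followed by $k$ rejections. Denote their three gradients by $g_0,g_1,g_2$, and use subscripts 0 and 1 for the two iterations. We have
$$\bar s=-V\bar g=s_0+s_1,\qquad \bar g^*-\bar g=g_2-g_0 .$$
So Theorem 5 applies, with $H$ the mean Hessian on the segment joining the first and last points. Changing to and from this reference matrix costs $o(1)$. Since $\bar\rho\ge\rho_0$, $|\bar s|^2\le C\sigma_0$ and $\sigma_0/\rho_0\le1+X_0$, we have
$$\max(1,\bar X,\sigma_0/\rho_0)\le Y,\qquad\text{where }Y=C\max(1,X_0).$$
If $Y>1/\theta$, the fall of $\Lambda$ in the first iteration gives (7) with $Y$ in place of $X$.

Suppose $Y\le1/\theta$. Write $\langle u,v\rangle=u\cdot Vv/\rho_0$, so that $\langle g_1,g_1\rangle=1$. Idleness and $p_1<\sigma_1$ give
$$2\langle g_0,g_1\rangle\ge\tfrac34,\qquad 0<\langle g_1,g_2\rangle<1,\qquad\langle g_2,g_2\rangle\le\tfrac83 .$$
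Hence $\bar\rho<6\rho_0$. Symmetry of the mean Hessians gives
$$1-\langle g_0,g_2\rangle=s_0\cdot(A_1-A_0)s_1/\rho_0=o(1).$$
Consequently
$$\bar w\bar\rho/\rho_0=\langle g_2,g_2\rangle-1-2\langle g_0,g_1\rangle-2\langle g_0,g_2\rangle\le-\tfrac{13}{12}+o(1).$$
Thus $\bar q\ge\frac1{36}$, and (8) holds with $\bar q$ in place of $q$. This proves (11).

The proof of Theorem 9 now applies to the late rounds, with (11) in place of Theorem 8. Its flat rounds are unchanged, and a joined round multiplies $\sigma$ by at most $C_1^2$. We obtain convergence, and $f_n=O(e^{-c_3n/\kappa})$ at the start of each round. Every other iteration either immediately follows such a start or has the same $f_n$ as the next one. So the bound holds for all $n$, and $\kappa$ is arbitrarily small. *QED.*

## 5. Slow convergence and false convergence

The resonance permitted by Theorem 9 occurs, and it survives perturbation. It recalls the limiting zigzag of steepest descent (Akaike, 1959).

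**THEOREM 11.** Let $\phi$ be a positive definite quadratic in two variables, and let $0<\alpha<1<\beta$. For each non-empty open interval in $(5-\sqrt{17},\,1)$, there is a non-empty open set of initial data $(x^{(0)},V^{(0)})$ for which the unamended algorithm never stops and $f_n^{1/n}$ tends to a limit in that interval.

PROOF: Put $\tau=-\det(VA-I)$, $\omega=\det VA$, and $e=\operatorname{tr}VA-2=\omega+\tau-1$. The moments $m_j=\sum(1-a_i)^jg_i^2$ satisfy
$$m_{j+2}=\tau m_j-em_{j+1},\qquad (m_0,m_1,m_2)=(\sigma,p,\rho).$$

If $|w|$ is small, the step is accepted and $\lambda=(1-w)/(1+w)$. Then $\omega^+=\lambda\omega$. The determinant formula preceding (2), with $z=1$, gives $\tau^+=(1-w)\tau$. Also
$$1-\frac{p^+}{\sigma^+}=\lambda\,\frac{m_2-m_3}{m_2}=\lambda\Big(\omega+\tau\,\frac{1+w}2\Big)=\omega^++\frac{\tau^+}2 .$$
After one such iteration, therefore, $p/\sigma=\tau/2-e$ and $\rho/\sigma=\tau-e(\tau/2-e)$. While $e$ remains small, we obtain
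$$w=\frac{4-\tau}{2\tau}\,e+O(e^2),\qquad \tau^+=\tau+O(e),$$
$$e^+=\Big(1-\frac{(4-\tau)(2-\tau)}{2\tau}\Big)e+O(e^2).$$
The last factor has modulus less than 1 when $5-\sqrt{17}<\tau<1$.

Choose $\tau_0$ in the given interval. Choose $V$ so that $VA$ has eigenvalues $1\pm\sqrt{\tau_0}$, and $g\ne0$ so that $\sum(a_i^2-1)g_i^2=0$. Then $e=w=0$ and $\tau=\tau_0$. For all nearby initial data, induction shows that after the first iteration $e$ decreases geometrically in modulus, while $\tau$ converges to a limit near $\tau_0$. The ratio $\sigma^+/\sigma=\lambda\rho/\sigma$ stays positive and has the same limit. Since $\sum|\lambda-1|<\infty$, both $V$ and $V^{-1}$ are bounded, so $f_n$ is comparable with $\sigma$. *QED.*

Thus the hypothesis in Davidon's termination theorem, that the safeguard never acts, cannot be dropped even for almost all initial data.

The second example shows that some smoothness of the Hessian is needed. Like known counterexamples for BFGS (see Mascarenhas, 2013), it is made by fitting a function to a self-similar orbit. It covers Davidon's suggested values $\alpha=10^{-3}$, $\beta=10$.

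**THEOREM 12.** Let $\alpha\le10^{-3}$ and $\beta\ge10$. There is a strongly convex function on $\mathbb R^2$ with Lipschitz gradient, and there are initial data, for which both algorithms accept every step, have $\rho\to0$, and converge to a point where the gradient is not zero.

PROOF: Use coordinates $(t,\xi)$. We first prescribe gradients of the form $g=(1,z)$, with $z$ now real. Let $v=V_{22}$, let $k=-(Vg)_2$ be the step in $\xi$, and put $Y=k^2/\det V$. If $z^*=z+(1-u)k/v$, direct multiplication gives
$$(\sigma,p,\rho)=\frac{\det V}{v}\,(1+Y,\ 1+uY,\ 1+u^2Y).$$
Suppose that $0\ne u<1$, that $1+uY>0$, and that the bounds on $\lambda$ are inactive. An accepted step then gives
$$\lambda=\frac{1+uY}{|u|(1-u)Y},\quad k^+=\lambda uk,\quad Y^+=\frac{|u|(1+uY)}{1-u},\quad v^+=v\,\frac{1+Y^+}{1+u^2Y}.$$

For $0.002\le Y_2\le0.0021$, put
$$Y_3=\tfrac78(1-7Y_2),\qquad Y_1=(3+Y_3)/6 .$$
Let $j$ be the larger root of $Y_1j^2-(1-Y_2)j+Y_2=0$. Then $1.547<j<1.549$. The choices $(u_1,u_2,u_3)=(-j,-7,\frac13)$ carry $Y$ round the cycle $Y_1,Y_2,Y_3$, with $p>0$ at each step. The three values of $\lambda$ lie in $(0.0012,0.0014)$, $(8.3,8.9)$ and $(6.7,6.8)$, so the bounds are inactive. Each step has $|w|>0.7$, so none is idle.

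One cycle multiplies $v$ by $\prod(1+Y_i)/(1+u_i^2Y_i)$. This equals $1.0026\ldots$ at $Y_2=0.002$ and $0.9980\ldots$ at $Y_2=0.0021$. Fix an intermediate $Y_2$ for which it equals 1, and start with $v=k=1$ and $Y=Y_1$. The first cycle has the following values.

| Step | $v$ | Change in $\xi$ | Change in $z$ |
|---|---|---|---|
| 1 | $1$ | $1$ | in $(2.54,\,2.55)$ |
| 2 | in $(0.39,\,0.40)$ | in $(-0.0022,\,-0.002)$ | in $(-0.046,\,-0.04)$ |
| 3 | $2/3$ | in $(0.123,\,0.124)$ | in $(0.123,\,0.124)$ |

Each cycle repeats the preceding increments, multiplied by $r=3/(7j)<1$. Choose the initial $\xi,z$ so that both tend to zero. Then $(\xi_{n+3},z_{n+3})=r(\xi_n,z_n)$. The step in $t$ is $-\sigma-zk$, which is multiplied by $r^2$ in each cycle, as is $\rho$. So we may also arrange that $t_{n+3}=r^2t_n$.

The table shows that $\xi_0<\xi_2<\xi_1<\xi_3$ and $z_0<z_2<z_1<z_3$. Let $F'$ be the piecewise linear function through the points $(\xi_n,z_n)$, continued with slope 1 outside $[\xi_0,0]$, and let $F$ be a primitive. The slopes of $F'$ take finitely many values, all positive.

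Choose a compactly supported function $T$ with Lipschitz derivative and $T(\xi_n)=t_n$. For example, take $T=0$ for $\xi\ge0$. For $\xi<0$, take $\xi^2$ times a suitable smooth function of $\log|\xi|$ with period $|\log r|$, cut off to the left of $\xi_0$. With $R\ge\sup|t_n|$ and $U=t-T(\xi)$, define
$$\phi=t+F(\xi)+\varepsilon\sqrt{1+U^2}+\max(0,|t|-R)^2 .$$
Its gradient is Lipschitz and equals $(1,z_n)$ at $(t_n,\xi_n)$. Almost everywhere its Hessian is
$$\frac{\varepsilon}{(1+U^2)^{3/2}}\begin{pmatrix}1\\-T'\end{pmatrix}\begin{pmatrix}1\\-T'\end{pmatrix}^{T}+\operatorname{diag}\Big(2\cdot\mathbf 1_{|t|>R},\ F''-\frac{\varepsilon UT''}{\sqrt{1+U^2}}\Big).$$

For small $\varepsilon>0$, the last diagonal entry has a positive lower bound. Where $|t|\le R$, the coefficient of the first matrix also has a positive lower bound, and $T'$ is bounded. So the Hessian is uniformly positive definite, and $\phi$ is strongly convex.

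Convexity gives $d\ge p>0$, so every step is accepted. Both algorithms therefore follow the prescribed orbit to the origin, where the gradient is $(1,0)$. *QED.*

## 6. Conclusion

Under (A) and (B), the safeguard in the variance algorithm is enough for global convergence, without any separate control of the step. Its weakness lies at $\gamma=-\frac12$, where it leaves the variance estimate unchanged. Taking the secant across two steps near that value gives R-superlinear convergence under (A) alone.

Three matters are not settled here:

1. Whether the unamended algorithm always converges at least linearly under (A) and (B).
2. Whether (B) can be omitted from Theorem 9. The function of Theorem 12 is not twice continuously differentiable.
3. How the constants in Theorems 9 and 10 depend on $N$ and $L/\mu$.
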